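# PRECONDITIONING THE EXPONENTIAL OF A SKEW-HERMITIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive semi-definite $A$, shift-and-invert Lanczos methods approximate $\exp(-\tau A)v$ at a rate independent of $\|A\|$. Van den Eshof and Hochbruck left open how to precondition when $A$ is skew-Hermitian. We answer this question in the following setting: $A$ is accessible through matrix-vector products, a skew-Hermitian preconditioner $M$ with $\tau\|A-M\|\le T$ is given, and only products with $A$ are counted. Let $\mu_j$ be the spectral weights of the unit vector $v$ in frequency intervals of length $1/\tau$. We propose a randomized preconditioned Lanczos process that reaches root mean square error $\epsilon$ with $\sum_j\min\{1,\mu_j/\epsilon^2\}$ products, up to powers of $\log(1/\epsilon)$ and factors depending on $T$. Up to such factors, this is optimal in a neighborhood of every problem with $\tau\|A-M\|\le T/2$. In the worst case over $\tau\|M\|\le\Lambda$, for large $\Lambda\ge T$ and $e^{-\Lambda}\le\epsilon\le c\min\{1,T\}$, the optimal number of products has order $\Lambda$ for deterministic methods and $\min\{\Lambda,T^2/\epsilon^2\}$ for randomized ones. For general starting vectors, norm-independent preconditioning therefore requires randomization. For fixed $T$ and starting vectors of smoothness $s$, the optimal convergence orders are $s$ and $s+1/2$, respectively.

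**1. Introduction.** Exponential integrators for Schrödinger and wave equations require approximations to

$$y(\tau)=\exp(-\tau A)v,\qquad A^*=-A\in\mathbb C^{n\times n},\qquad \|v\|=1. \tag{1.1}$$

Polynomial methods need on the order of $\tau\|A\|$ products with $A$ for this task [15, 23], and this number grows under mesh refinement. See [2] for a recent survey.

For positive semi-definite $A$, the dependence on the norm was removed by Moret and Novati [18] and by van den Eshof and Hochbruck [25]. They apply the Lanczos method to $(I+\gamma A)^{-1}$, and in [25] the shifted systems are solved by a preconditioned iteration. This approach extends to sectorial matrices [18, 26], but it relies on the decay of the exponential. The paper [25] ends by pointing to skew-symmetric matrices as an important case in which preconditioning needs another idea. Mesh-independent bounds have since been obtained for rational Krylov methods applied to smooth data or decaying functions [12, 13]. Those for splitting methods rest on smoothness and commutator assumptions [17].

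Our aim is to determine what a preconditioner can achieve for (1.1). As in the approach of Castillo and Saad [6], the preconditioner is a matrix $M$ whose exponential is available. We assume that $M$ is skew-Hermitian and that $\tau\|A-M\|\le T$. For a Schrödinger operator with bounded potential, $M$ can be the kinetic part, and then $T$ is independent of the mesh. We count products with $A$ in exact arithmetic and assume no further structure of $A-M$.

Cut the frequency axis into cells of length $1/\tau$, and let $\mu_j$ be the squared norm of the spectral component of $v$ in the $j$th cell. The answer is given by the two numbers

$$N_{\rm det}(\epsilon)=\min\Big\{|J|:\sum_{j\notin J}\mu_j\le\epsilon^2\Big\},\qquad N_{\rm ran}(\epsilon)=\sum_j\min\Big\{1,\frac{\mu_j}{\epsilon^2}\Big\}. \tag{1.2}$$

For fixed $T$ we construct a deterministic and a randomized method with these costs, up to constants, powers of $\log(1/\epsilon)$ and a constant factor in $\epsilon$. Neither method needs to know the $\mu_j$. When $\tau\|A-M\|\le T/2$, we prove lower bounds that match in the same sense. The deterministic bound holds for each individual problem, and the randomized one in a neighborhood of each problem.

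The two numbers can be very different: $N_{\rm ran}(\epsilon)$ never exceeds $\epsilon^{-2}$, whereas $N_{\rm det}(\epsilon)$ can have order $\tau\|A\|$.

Section 2 describes the computational model. Section 3 introduces and analyzes the methods, and Section 4 contains the lower bounds. In Section 5 we determine the worst case cost up to absolute constants, including its dependence on $T$. Smooth starting vectors are the subject of Section 6.

The closest earlier work concerns random product formulas in quantum simulation [3, 5, 20, 21]. These formulas, with the analysis of [7], essentially give the upper bound $\mathcal O(T^2/\epsilon^2)$, and we do not claim that bound as new. Randomized exponential integrators appear in [16], and the gain of half an order by randomization goes back to Bakhvalov's work on quadrature [1]. Our contributions are the methods that adapt to the individual problem and the lower bounds for all adaptive methods. Matrix-vector lower bounds such as those in [9] hide the eigenvectors of $A$ by a random rotation, which is not possible when a close preconditioner is known.

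**2. Motivation.** From now on we absorb $\tau$ into $A$ and $M$, so that $\tau=1$. We write

$$E=A-M,\qquad \|E\|\le T,\qquad 0<\epsilon\le\tfrac12,\qquad \ell=\log(2/\epsilon).$$

The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise. With $A=iH$, the *cells* are the intervals $I_j=[j,j+1)$, $j\in\mathbb Z$. If $P_j$ is the spectral projector of $H$ for $I_j$, then $\mu_j=\|P_jv\|^2$ is the *weight* of that cell.

Variation of constants gives

$$y(1)=e^{-M}v-\int_0^1e^{-(1-t)M}Ey(t)\,dt .$$

Thus $E$ is needed only along the trajectory $y(t)$. If $v$ is spread evenly over $k$ cells, the trajectory passes through on the order of $k$ almost orthogonal directions. A deterministic method must examine a fixed fraction of them, because $E$ may act on just those that it omits. A randomized method can sample them instead.

To make this precise, call $A$ *admissible* if it is skew-Hermitian and $\|A-M\|\le T$. A *method* is given $M$, $v$, $T$ and $\epsilon$. It repeatedly chooses a vector $x$ and receives $Ax$, until it stops and returns a vector $\widehat y$. All its decisions are arbitrary measurable functions of the data, the earlier answers and, for a randomized method, random numbers. In particular, all functions of $M$ are free.

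The *cost* of a method on $A$ is the expected number of products. The method is *$\epsilon$-accurate* if

$$\mathbb E\|\widehat y-y(1)\|^2\le\epsilon^2\quad\text{for every admissible }A.$$

The model includes Krylov methods and inner–outer iterations, as well as splitting methods in which exponentials of $E$ are evaluated through products.

**3. A preconditioned Lanczos process.** Both methods follow an approximation $u(t)$ to $y(t)$ with $u(0)=v$. They store a matrix $V$ with orthonormal columns and the matrix $W=EV$, both initially empty. The action of $E$ on $u$ is then known except on

$$r=(I-VV^*)u.$$

To *extend the basis* means to compute $Er=Ar-Mr$ and to append $r/\|r\|$ to $V$ and $Er/\|r\|$ to $W$. This costs one product.

*Method D.* Solve $u'=-(M+WV^*)u$ on $[0,1]$. Extend the basis whenever

$$\|r(t)\|\ge\theta(t):=4\epsilon\,e^{4T(t-1)}.$$

*Method R.* Draw the points of a Poisson process on $[0,1]$ with rate $\nu=3T^2/\epsilon^2$. Between these points solve $u'=-Mu$. At each point do the following.

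1. Set $d=WV^*u$ and $p=\min\{1,\|r\|^2\}$.
2. With probability $p$, extend the basis and add $Er/p$ to $d$.
3. Replace $u$ by $u-d/\nu$.

Both methods return $u(1)$. For $M=0$, induction shows that $V$ is the Lanczos basis of the Krylov subspace generated by $A$ and $v$, up to phases. Method R uses $M$ only through products and exponentials applied to vectors, and it needs $\nu+1$ such exponentials on average.

**3.1. A priori bounds.** The first three results require only that $\|v\|\le1$, $\|E\|\le T$ and $\|e^{-tA}\|\le1$ for $t\ge0$.

LEMMA 3.1. *Let $0\le t\le1$. Method D satisfies $\|u(t)-y(t)\|\le\theta(t)/4\le\epsilon$. Method R satisfies $\mathbb Eu(t)=y(t)$ and $\mathbb E\|u(t)-y(t)\|^2\le\epsilon^2$.*

*Proof.* In Method D we have $u'=-Au+Er$, with $\|r\|\le\theta$ between the finitely many extensions. The error is therefore at most $T\int_0^t\theta\le\theta(t)/4$.

At a Poisson point of Method R we have $d=E(VV^*u+\xi r/p)$, where $\xi\in\{0,1\}$ has mean $p$. The second term is absent if $r=0$. Conditionally on the past,

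$$\mathbb Ed=Eu,\qquad \mathbb E\|d\|^2\le T^2\big(\|V^*u\|^2+\max\{1,\|r\|^2\}\big)\le T^2(1+\|u\|^2). \tag{3.1}$$

Each jump increases $1+\mathbb E\|u\|^2$ by at most a fixed factor, and the number of jumps has all exponential moments. Hence the second moments below are finite.

Between jumps, $e^{tA}u(t)$ has derivative $e^{tA}Eu$. Its jumps occur at rate $\nu$ and have conditional mean $-e^{tA}Eu/\nu$. So $e^{tA}u(t)-v$ is a compensated sum of jumps, and thus a martingale. This proves $\mathbb Eu(t)=y(t)$.

Put $\rho(t)=\mathbb E\|u(t)-y(t)\|^2$, so that $\mathbb E\|u(t)\|^2\le1+\rho(t)$. Let $d_j$ be the vector $d$ at the Poisson point $t_j$. The martingale isometry and (3.1) give

$$\rho(t)=\mathbb E\sum_{t_j\le t}\big\|e^{-(t-t_j)A}d_j/\nu\big\|^2\le\frac{T^2}{\nu}\int_0^t(2+\rho(s))\,ds .$$

By Gronwall's inequality, $\rho(t)\le2(e^{\epsilon^2/3}-1)\le\epsilon^2$. □

To count products, we compare the trajectory with an ellipsoid. Let $S$ be any Hermitian matrix with eigenvalues in $(0,1]$. It enters only the analysis.

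LEMMA 3.2. *In either method, at most $\log_2\det S^{-1}$ extensions satisfy $\|r\|\ge2\|Su\|$.*

*Proof.* Let $u_1,\dots,u_k$ and $r_1,\dots,r_k$ be the vectors at these extensions. After an extension, the current $u$ lies in the range of $V$. Hence the distance from $u_j$ to the span of $u_1,\dots,u_{j-1}$ is at least $\|r_j\|>0$. With $X=[u_1,\dots,u_k]$, Hadamard's inequality yields

$$\det(X^*X)\ge\prod_j\|r_j\|^2\ge4^k\prod_j\|Su_j\|^2\ge4^k\det(X^*S^2X).$$

By interlacing, $\det(X^*S^2X)/\det(X^*X)$ is at least the product of the $k$ smallest eigenvalues of $S^2$, which is at least $\det S^2$. Thus $2^k\det S\le1$. □

THEOREM 3.3. *If $\|Sy(t)\|\le\epsilon e^{-4T}$ on $[0,1]$, then Method D costs at most $\log_2\det S^{-1}$. For every $S$, Method R costs at most*

$$\log_2\det S^{-1}+4\nu\int_0^1\|Sy(t)\|^2dt+12T^2. \tag{3.2}$$

*In particular, with $\Gamma=\int_0^1y(t)y(t)^*dt$, Method R costs at most*

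$$\min\big\{\nu,\ 5\log\det(I+\nu\Gamma)+12T^2\big\}.$$

*Proof.* At every extension of Method D, Lemma 3.1 gives $\|Su\|\le\theta/4+\theta/4\le\|r\|/2$. So Lemma 3.2 counts all its products.

At a Poisson point of Method R, an extension not counted by Lemma 3.2 has conditional probability at most $4\|Su\|^2$. The expected number of these extensions is therefore at most $4\nu\int_0^1\mathbb E\|Su\|^2dt$. Since $u$ is unbiased, $\mathbb E\|Su\|^2\le\|Sy\|^2+\epsilon^2$, and (3.2) follows.

For the last bound take $S=(I+\nu\Gamma)^{-1/2}$ and apply $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\nu\Gamma$. The cost is also at most the expected number $\nu$ of Poisson points. □

For skew-Hermitian $A$, a suitable ellipsoid can be built cell by cell.

LEMMA 3.4. *Let $A$ be skew-Hermitian, $J$ a finite set of cells and $\eta>0$. There is an $S$ such that, for $0\le t\le1$,*

$$\log_2\det S^{-1}\le C\sum_{j\in J}\log^2(2+\mu_j/\eta^2),\qquad \|Sy(t)\|^2\le|J|\eta^2+\sum_{j\notin J}\mu_j .$$

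*Proof.* Expand $e^{-it\lambda}$ about the midpoint of $I_j$. This shows that $P_jy(t)$ is within $2^{-k}\sqrt{\mu_j}$ of the span of $P_jv,HP_jv,\dots,H^{k-1}P_jv$. For $j\in J$ take $k=k_j=\lceil\frac12\log_2(2+2\mu_j/\eta^2)\rceil$, and let $S$ equal $2^{-k_j}I$ on this span. The spans are mutually orthogonal, and we let $S$ be the identity on their common orthogonal complement. Then $\|SP_jy(t)\|^2\le2\cdot4^{-k_j}\mu_j\le\eta^2$ for $j\in J$, and $\log_2\det S^{-1}\le\sum_{j\in J}k_j^2$. □

THEOREM 3.5. *Both methods are $\epsilon$-accurate. For every admissible $A$ and unit vector $v$, Methods D and R cost at most*

$$C(\ell+T)^2\,N_{\rm det}\big(\tfrac12e^{-4T}\epsilon\big)\qquad\text{and}\qquad C(\ell+T)^2\,N_{\rm ran}(\epsilon),$$

*respectively.*

*Proof.* Accuracy is Lemma 3.1. For Method D let $\epsilon'=\frac12e^{-4T}\epsilon$, let $J$ attain $N_{\rm det}(\epsilon')$, and put $\eta^2=\epsilon'^2/|J|$. Then $\|Sy\|^2\le2\epsilon'^2$, so Theorem 3.3 applies. We have

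$$\log(2+\mu_j/\eta^2)\le\log(2+|J|\mu_j)+2\log(1/\epsilon').$$

The first bound follows from $\log^2(2+x)\le1+x$ and $\sum\mu_j=1$.

For Method R take $J=\{j:\mu_j>\epsilon^2\}$ and $\eta=\epsilon$. Then $|J|\le N_{\rm ran}(\epsilon)$ and $\|Sy\|^2\le\epsilon^2N_{\rm ran}(\epsilon)$. Insert this in (3.2) and use $N_{\rm ran}(\epsilon)\ge1$. □

**3.2. Discussion.** The bounds of Theorem 3.5 depend on the weights of the cells but not on their positions. In [25], the spectral transformation lets the Lanczos method concentrate on the few eigenvalues that survive the decay. Here the preconditioner lets it concentrate on the frequencies present in $v$, however far apart they lie. Method R learns $E$ on the heavy cells and samples it on the light ones.

Several ingredients have precedents. Improving a preconditioner by rank-one updates is familiar from linear systems [11]. Sampling by the squared distance to the current subspace comes from low-rank approximation [10], and determinant arguments like Lemma 3.2 are used to analyze online sampling in [4, 8].

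**4. Lower bounds for a given problem.** We first show that a few vectors cannot capture a trajectory that is spread over many cells. The following is a form of the large sieve inequality.

LEMMA 4.1. *For finitely many real $\lambda_l$ and complex $c_l$, put $b_j=\sum_{\lambda_l\in I_j}|c_l|$. Then*

$$\int_0^1\Big|\sum_lc_le^{-it\lambda_l}\Big|^2dt\le13\sum_jb_j^2. \tag{4.1}$$

*If $B$ is a set of cells, $w=\sum_{j\in B}P_jv$ and $Q$ is an orthogonal projector, then*

$$\int_0^1\|Qe^{-tA}w\|^2dt\le13\operatorname{rank}(Q)\max_{j\in B}\mu_j. \tag{4.2}$$

*Proof.* Bound the indicator of $[0,1]$ by $e^{1/4-(t-1/2)^2}$ and expand the square. The integral in (4.1) is at most

$$e^{1/4}\sqrt\pi\sum_{j,j'}b_jb_{j'}\,e^{-(|j-j'|-1)_+^2/4}.$$

The kernel has row sums below $5.6$, and $5.6\,e^{1/4}\sqrt\pi<13$. For (4.2), apply (4.1) to $x^*e^{-tA}w$ for each $x$ in an orthonormal basis of the range of $Q$. In that case $b_j\le\|P_jx\|\sqrt{\mu_j}$ for $j\in B$, and $b_j=0$ otherwise. □

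**4.1. Deterministic methods.** As in the classical arguments of [19], we change $A$ on a subspace that the method has not examined.

LEMMA 4.2. *Let $w=\sum_{j\in B}P_jv$ satisfy $26m\max_{j\in B}\mu_j\le\|w\|^2$, and let $0<\delta\le1/4$. For any vectors $x_1,\dots,x_m$ there is a skew-Hermitian $\widetilde A$ with $\|\widetilde A-A\|\le\delta$ and $\widetilde Ax_l=Ax_l$ for all $l$, such that*

$$\|e^{-\widetilde A}v-e^{-A}v\|\ge\delta\|w\|/4.$$

*Proof.* Let $P=\sum_{j\in B}P_j$, and let $Q$ project onto the span of the vectors $Px_l$. Put $\Pi=P-Q$ and $\widetilde A=A+i\delta\Pi$. Then $\Pi x_l=0$. Both matrices commute with $P$ and they agree on its kernel.

It therefore suffices to compare $z(t)=e^{-tA}w$ with $\widetilde z(t)=e^{-t\widetilde A}w$. Differentiating $z^*\widetilde z$ gives

$$i\,z(1)^*\big(\widetilde z(1)-z(1)\big)=\delta\int_0^1z^*\Pi\widetilde z\,dt .$$

Since $\|\widetilde z-z\|\le\delta\|w\|$, we obtain

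$$\|w\|\,\|\widetilde z(1)-z(1)\|\ge\delta\Big((1-\delta)\|w\|^2-\int_0^1\|Qz\|^2dt\Big). \tag{4.3}$$

By (4.2), the last integral is at most $\|w\|^2/2$. □

THEOREM 4.3. *Let $A$ be skew-Hermitian with $\|A-M\|\le T/2$, let $\|v\|=1$, and put $\delta=\min\{T/2,1/20\}$. On this problem, every $\epsilon$-accurate deterministic method makes*

$$m\ge\frac{N_{\rm det}(8\epsilon/\delta)}{52\,\ell}$$

*products. The bound remains true if the method may also solve systems $(zI+A)x=b$ with $\operatorname{Re}z\ne0$ exactly, each at the cost of one product.*

*Proof.* Let $x_1,\dots,x_m$ be the vectors multiplied by $A$ and the solutions of the shifted systems. The method receives the same answers for any $\widetilde A$ from Lemma 4.2, and this matrix is admissible. The two exact solutions therefore differ by at most $2\epsilon$.

Put $\eta=8\epsilon/\delta$, and let $s_k$ be the sum of all but the $k$ largest weights. If $s_k>\eta^2$, the hypothesis of Lemma 4.2 must fail for the remaining cells. Then $m\ge1$ and $s_{k+1}\le(1-1/(26m))s_k$. For $\eta<1$ this gives

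$$N_{\rm det}(\eta)\le\lceil52m\log(1/\eta)\rceil\le52m\ell .$$

For $\eta\ge1$ there is nothing to prove. □

**4.2. Randomized methods.** A randomized method can guess one particular matrix and check the guess with a single random product. A lower bound must therefore concern a family of matrices. We fix $A_0=iH_0$, take cells and weights with respect to $A_0$, and perturb $A_0$ at random.

A *block* is a set $B$ of $k$ cells whose weights lie in an interval $[\mu,2\mu]$ with $\mu>0$. For a block define

$$q_j=P_jv/\sqrt{\mu_j}\quad(j\in B),\qquad \mathcal Q=\operatorname{span}\{q_j\},\qquad w=\sum_{j\in B}P_jv .$$

Let $G$ be a random Hermitian matrix on $\mathcal Q$, extended by zero, with density proportional to $\exp(-\|G\|_F^2/2\sigma^2)$. Put

$$U(t)=e^{-it(H_0+G)},\qquad U_0(t)=e^{-itH_0},\qquad f_j=U_0(1)q_j .$$

For a unit vector $x\in\mathcal Q$, the variable $x^*Gx$ is normal with variance $\sigma^2$. A $\frac14$-net of the unit sphere with at most $81^k$ points therefore gives

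$$\mathbb P\big(\|G\|>a\sigma\sqrt k\big)\le2\cdot81^ke^{-ka^2/8}\le2e^{-ka^2/16},\qquad a\ge10. \tag{4.4}$$

Let $\Omega$ be the event $\|G\|\le10\sigma\sqrt k$.

LEMMA 4.4. *Suppose that for $0\le t\le1$*

$$\mathbb E\sum_{j\in B}\|(U(t)-U_0(t))^*f_j\|^2\le\frac k{144},\qquad \mathbb E\|(U(t)-U_0(t))w\|^2\le\frac{\|w\|^2}{144}. \tag{4.5}$$

*If a method makes at most $m$ products with $A_0+iG$ in expectation given $\Omega$, and $k\ge2000(m+1)$, then its output satisfies*

$$\mathbb E\big[\|\widehat y-U(1)w\|^2\,\big|\,\Omega\big]\ge\sigma^2k\mu/32 .$$

*Proof.* We first remove the conditioning by modifying the method. If it has not stopped after $k$ products, let it determine $G$ with $k$ more and compute $U(1)w$. In all cases, project the output onto the ball with center $U_0(1)w$ and radius $10\sigma\sqrt k\|w\|$.

On $\Omega$ this ball contains $U(1)w$, so the error does not increase and the cost at most doubles. Outside $\Omega$ the cost is at most $2k$ and the error is at most $2\|G\|\|w\|$. By (4.4), the unconditional expected cost is at most $2m+4ke^{-6k}\le k/28^2$. The complement of $\Omega$ contributes at most

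$$8k\mu\,\sigma^2(200k+32)e^{-6k}\le\sigma^2k\mu/32$$

to the mean square error. It thus suffices to show that the unconditional root mean square error $\varrho$ of the modified method is at least $\sigma\sqrt{k\mu}/4$.

Let $Q$ project onto the span of the components in $\mathcal Q$ of all vectors that the method multiplies. Let $\Pi$ project onto the orthogonal complement of this span in $\mathcal Q$. The answers reveal exactly $G-\Pi G\Pi$. Given the answers and the random numbers of the method, $\Pi G\Pi$ is still centered Gaussian, with the same density on the Hermitian matrices on the range of $\Pi$. This standard fact (cf. [22]) follows by induction: each new vector is determined by the past, and its product reveals a component of $G$ that is Frobenius-orthogonal to the part that remains unknown.

Put $\widetilde q_j=\Pi q_j$. We apply Gaussian integration by parts, conditionally, in the direction $\widetilde q_j\widetilde q_j^{\,*}$. The output $\widehat y$ is fixed under the conditioning. The derivative of $U(1)$ in a direction $\Delta$ is $-i\int_0^1U(1-t)\Delta U(t)\,dt$. Hence

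$$\mathbb E\sum_{j\in B}(\widetilde q_j^{\,*}G\widetilde q_j)\,f_j^*\big(U(1)w-\widehat y\big)=-i\sigma^2\,\mathbb E\int_0^1\sum_{j\in B}a_jb_j\,dt, \tag{4.6}$$

where $a_j=f_j^*U(1-t)\widetilde q_j$ and $b_j=\widetilde q_j^{\,*}U(t)w$. The $f_j$ are orthonormal and $\mathbb E(\widetilde q_j^{\,*}G\widetilde q_j)^2\le\sigma^2$. So the left side has modulus at most $\sigma\sqrt k\,\varrho$.

To bound the right side from below, let

$$\phi_j=q_j^*U_0(t)q_j,\qquad a_j^0=\overline{\phi_j},\qquad b_j^0=\sqrt{\mu_j}\,\phi_j .$$

Since $q_j$ belongs to a single cell, $|\phi_j|\ge\cos\frac12$. Therefore $\sum_ja_j^0b_j^0\ge\frac34k\sqrt\mu$. Moreover,

$$\begin{aligned}
a_j-a_j^0&=f_j^*\big(U(1-t)-U_0(1-t)\big)\widetilde q_j-f_j^*U_0(1-t)Qq_j,\\
b_j-b_j^0&=q_j^*\big[\Pi(U(t)-U_0(t))w-QU_0(t)w\big].
\end{aligned}$$

Write $\|x\|_\star^2=\mathbb E\int_0^1\sum_j|x_j|^2dt$. Then $\|a\|_\star\le\sqrt k$ and $\|b^0\|_\star\le\sqrt{2k\mu}$. From (4.5), (4.2) and $\mathbb E\operatorname{rank}Q\le k/28^2$ we get

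$$\|a-a^0\|_\star\le\sqrt k\Big(\frac1{12}+\frac1{28}\Big),\qquad \|b-b^0\|_\star\le\sqrt{2k\mu}\Big(\frac1{12}+\frac{\sqrt{13}}{28}\Big).$$

Consequently

$$\|a\|_\star\|b-b^0\|_\star+\|a-a^0\|_\star\|b^0\|_\star\le\tfrac12k\sqrt\mu .$$

The right side of (4.6) thus has modulus at least $\sigma^2k\sqrt\mu/4$, which gives $\varrho\ge\sigma\sqrt{k\mu}/4$. □

Condition (4.5) holds whenever $10\sigma\sqrt k\le1/20$. Indeed, $\|U(t)-U_0(t)\|\le\|G\|$, and (4.4) gives $\mathbb E\|G\|^2\le200\sigma^2k\le1/200$.

THEOREM 4.5. *Let $A_0$ be skew-Hermitian with $\|A_0-M\|\le T/2$, let $\|v\|=1$, and put $\delta=\min\{T/2,1/20\}$. Let $N$ be the value of $N_{\rm ran}(\epsilon)$ for $A_0$. For an $\epsilon$-accurate randomized method, let $m$ be the supremum of its cost over all skew-Hermitian $A$ with $\|A-A_0\|\le\delta$ for which $N_{\rm ran}(\epsilon)\le3N$. Then*

$$m+1\ge c\,\delta^2N/\ell .$$

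*Proof.* We may assume that $m$ is finite. Put $k=\lceil2000(m+1)\rceil$ and $\sigma=\delta/(10\sqrt k)$. For each $l\ge0$, divide the cells with $2^{-l-1}<\mu_j\le2^{-l}$ into blocks of size $k$, leaving fewer than $k$ over. The leftover cells contribute at most

$$k\sum_{l\ge0}\min\{1,2^{-l}/\epsilon^2\}\le Ck\ell$$

to $N$.

For each block draw an independent matrix $G_B$, conditioned on $\|G_B\|\le\delta$, and let $A=A_0+i\sum_BG_B$. The spectral subspace of $A_0$ belonging to a block is invariant under $A$. The eigenvalues of $-iA$ on it lie in at most $3k$ cells, so it contributes at most $\min\{3k,2k\mu/\epsilon^2\}$ to $N_{\rm ran}(\epsilon)$. By subadditivity of $x\mapsto\min\{1,x\}$, the value of $N_{\rm ran}(\epsilon)$ for $A$ is at most $3N$. The method therefore costs at most $m$ on $A$.

Fix one block, and regard the matrices of the other blocks as random numbers of the method. Lemma 4.4 then applies to the component of the output in the spectral subspace of that block. Summing over the blocks gives

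$$\epsilon^2\ge\frac{\sigma^2}{64}\sum_B\sum_{j\in B}\mu_j .$$

Hence the blocks contribute at most $64/\sigma^2=6400k/\delta^2$ to $N$. Altogether $N\le Ck\ell/\delta^2$. □

By Theorem 3.5, Method R costs at most $C(\ell+T)^2N$ on the whole family in Theorem 4.5.

**5. The worst case.** We now determine the dependence on the norm of the matrix and on the quality of the preconditioner. For large $T$ the estimate $\|U-U_0\|\le\|G\|$ is too crude. The next lemma shows that, for equally spaced frequencies, only the size $\sigma$ of the entries of $G$ matters. The resolvent estimate in its proof follows a standard technique of random matrix theory; see [14].

LEMMA 5.1. *Let $H_0=\operatorname{diag}(1,\dots,k)$, $v=k^{-1/2}(1,\dots,1)^T$, $\mathcal Q=\mathbb C^k$ and $\sigma\le1/2$. For $0\le t\le1$,*

$$\mathbb E\|(U(t)-U_0(t))v\|^2=\frac1k\,\mathbb E\|U(t)-U_0(t)\|_F^2\le1300\,\sigma^2 .$$

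*In particular, (4.5) holds for $\sigma\le1/500$.*

*Proof.* The distribution of $H=H_0+G$ is invariant under conjugation by diagonal unitary matrices, so $\mathbb EU(t)$ is diagonal. Both expectations therefore equal

$$2-\frac2k\operatorname{Re}\mathbb E\operatorname{tr}\big(U_0(t)^*U(t)\big). \tag{5.1}$$

An orthonormal basis $(\Delta_a)$ of the Hermitian matrices satisfies $\sum_a\Delta_aX\Delta_a=(\operatorname{tr}X)I$. With $R=(H-zI)^{-1}$ and $g=\operatorname{tr}R$, Gaussian integration by parts thus gives

$$\mathbb E[GR]=-\sigma^2\mathbb E[gR],\qquad \mathbb E[GU(t)]=-i\sigma^2\,\mathbb E\int_0^t(\operatorname{tr}U(s))\,U(t-s)\,ds. \tag{5.2}$$

We first bound the number $n_j$ of eigenvalues of $H$ in $I_j$. Take $z=j+\frac12+i$. Then $\|R\|\le1$ and $\operatorname{Im}g=\|R\|_F^2\ge\frac45n_j$. Put $h_j=\mathbb E\operatorname{Im}g$. We will use

$$\sum_{l\in\mathbb Z}\frac{\eta}{(l-x)^2+\eta^2}\le\pi+1,\qquad x\in\mathbb R,\quad\eta\ge1, \tag{5.3}$$

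which already shows that $\sum_jh_j\le5k$. For a fixed matrix $X$ with $\|X\|\le1$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}(\operatorname{tr}XR)\le\sigma^2\,\mathbb E\|RXR\|_F^2\le\sigma^2h_j. \tag{5.4}$$

Choose $X=(H_0-\zeta I)^{-1}$ with $\zeta=z+\sigma^2\mathbb Eg$, and note that $\operatorname{Im}\zeta\ge1$. Taking expectations in $(H_0-zI)R+GR=I$ and using (5.2), we find

$$\mathbb Eg=\operatorname{tr}X+\sigma^2\,\mathbb E\big[(g-\mathbb Eg)\operatorname{tr}XR\big].$$

By (5.3) and (5.4), $h_j\le\pi+1+\sigma^4h_j$, so $h_j\le5$. Hence

$$\mathbb En_j^2\le\tfrac{25}{16}(h_j^2+\sigma^2h_j)\le10h_j,\qquad \mathbb E\sum_jn_j^2\le50k .$$

Now let $\lambda_l$ be the eigenvalues of $H$. Let $c_l$ be the diagonal entries of $U_0(t)^*U(t)$ in an orthonormal eigenbasis of $H$, so that $|c_l|\le1$. Since $(U_0^*U)'=-iU_0^*GU$, the second identity in (5.2) gives

$$\frac d{dt}\,\mathbb E\operatorname{tr}(U_0^*U)=-\sigma^2\,\mathbb E\int_0^t\Big(\sum_le^{-is\lambda_l}\Big)\Big(\sum_lc_le^{is\lambda_l}\Big)ds .$$

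By the Cauchy–Schwarz inequality and (4.1), this has modulus at most $13\sigma^2\,\mathbb E\sum_jn_j^2\le650\sigma^2k$. Integrate and insert the result in (5.1). □

THEOREM 5.2. *There is an absolute constant $c_0>0$ with the following property. Let $\Lambda\ge\max\{T,1/c_0\}$ and $e^{-\Lambda}\le\epsilon\le c_0\min\{1,T\}$. Consider the largest cost of an $\epsilon$-accurate method over all dimensions, all $M$ with $\|M\|\le\Lambda$, all unit vectors $v$ and all admissible $A$. Up to absolute constant factors, its smallest possible value is*

$$\Lambda\quad\text{for deterministic methods},\qquad \min\{\Lambda,\ T^2/\epsilon^2\}\quad\text{for randomized methods}.$$

*Proof.* Since $A$ is skew-Hermitian and $\|A\|\le2\Lambda$, the Taylor polynomial with $k=\lceil15\Lambda\rceil$ terms has error at most $(2\Lambda)^k/k!\le e^{-\Lambda}$. Method R costs at most $3T^2/\epsilon^2$. This proves the upper bounds.

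For the lower bounds take $M=iH_0$ and $v$ as in Lemma 5.1, and let $m$ be the worst case cost.

In the deterministic case choose $k=\lfloor\Lambda\rfloor$. If $26m\le k$, Lemma 4.2 with $A=M$ gives $2\epsilon\ge\frac14\min\{T,\frac14\}$. This is false for small $c_0$.

In the randomized case choose $k=\lceil2000(m+1)\rceil$. If $k>\Lambda$, then $m+1\ge c\Lambda$. Otherwise put $\sigma=\min\{T/(10\sqrt k),1/500\}$. On $\Omega$ the matrix $M+iG$ is admissible, so Lemmas 4.4 and 5.1 with $\mu=1/k$ give $\epsilon^2\ge\sigma^2/32$. For small $c_0$ this excludes $\sigma=1/500$, and hence $k\ge T^2/(3200\epsilon^2)$.

In both cases $m+1\ge c\min\{\Lambda,T^2/\epsilon^2\}$. For small $c_0$ the right side is at least $2$, which completes the proof. □

In this range of parameters, a preconditioner improves the worst case order only if the method is randomized and

$$\tau\|A-M\|\ll\epsilon\,(\tau\|M\|)^{1/2}.$$

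The possible deterministic gain can be bounded explicitly. Take $M=2\pi i\operatorname{diag}(-K,\dots,K)$ with $K=\lfloor\Lambda/2\pi\rfloor$, and let $v$ have equal entries. For $A=M$ we have $\int_0^1zz^*dt=I/(2K+1)$ in the proof of Lemma 4.2. If $\sqrt{2\epsilon}\le\min\{T,1/4\}$, then (4.3) with $\delta=\sqrt{2\epsilon}$ gives

$$m\ge\big(1-\sqrt{8\epsilon}\,\big)(\Lambda/\pi-1).$$

For fixed $T$ and $\epsilon$, the unpreconditioned Chebyshev method [23] uses $(1+o(1))\Lambda$ products. At small tolerances, deterministic preconditioning therefore saves at most a factor of about $\pi$ in the worst case.

Theorem 5.2 also holds for real skew-symmetric matrices and real products. The upper bounds use only real arithmetic on real data, and the lower bounds transfer by identifying $\mathbb C^k$ with $\mathbb R^{2k}$.

**6. Smooth starting vectors.** We now replace $\|v\|=1$ by the condition

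$$\big\||I+A|^sv\big\|\le1,\qquad s>0. \tag{6.1}$$

In this section constants may depend on $s$ and $T$, but not on $n$ or $\|M\|$.

THEOREM 6.1. *Fix $s>0$ and $T>0$. As $\epsilon\to0$, the optimal worst case cost of reaching accuracy $\epsilon$ on the admissible problems satisfying (6.1) has exact order*

$$\epsilon^{-1/s}\quad\text{for deterministic methods},\qquad \epsilon^{-1/(s+1/2)}\quad\text{for randomized methods}.$$

*Methods D and R attain these orders without knowledge of $s$.*

*Proof.* By (6.1), $\mu_j=\alpha_j(1+|j|)^{-2s}$ with $\sum\alpha_j\le C$. For an integer $K\ge1$, apply Lemma 3.4 with $J=\{j:|j|<K\}$ and $\eta^2=K^{-2s-1}$. This gives $\|Sy\|^2\le CK^{-2s}$ and

$$\log_2\det S^{-1}\le C\sum_{|j|<K}\Big(\log^2(2+K\alpha_j)+\log^2\frac K{1+|j|}\Big)\le CK .$$

In Theorem 3.3 take $K=\lceil C\epsilon^{-1/s}\rceil$ for Method D and $K=\lceil\epsilon^{-1/(s+1/2)}\rceil$ for Method R.

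For the lower bounds, let $m$ be the worst case cost and put $k=\lceil2000(m+1)\rceil$. Take $M=i\operatorname{diag}(1,\dots,k)$, and let $v$ have equal entries and norm $(k+2)^{-s}$. Every skew-Hermitian $A$ with $\|A-M\|\le\delta=\min\{T,1/20\}$ satisfies (6.1). Lemma 4.2 gives $\epsilon\ge ck^{-s}$ for deterministic methods. Lemma 4.4 with $\sigma=\delta/(10\sqrt k)$ gives $\epsilon\ge ck^{-s-1/2}$ for randomized ones. □

So far only products with $A$ have been counted. If $s$ is known, an inner–outer iteration in the spirit of [25] attains the randomized order, up to logarithms, with the operations involving $M$ counted as well.

THEOREM 6.2. *Let $A$ be admissible and let (6.1) hold with known $s$. Root mean square error $\epsilon$ can be reached with an expected number $\mathcal O(\epsilon^{-1/(s+1/2)}\ell^3)$ of operations. Each is a product with $A$ or $M$, a shifted solve with $M$, an application of $e^{-tM}$, or a vector operation.*

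*Proof.* Let $K=\epsilon^{-1/(s+1/2)}$, $q=\lceil s/2\rceil$, $b=1+2T$ and $F(z)=\exp(-(z/K)^{2q})$. Let $g(z)$ be $F(z)$ or $e^{-iz}F(z)$. For $|\operatorname{Im}z|\le b+1$ we have $|g(z)|\le Ce^{-|\operatorname{Re}z|/K}$. Write $g(H)v$ as the Cauchy integral of $g(z)(zI-H)^{-1}v$ over the lines $\operatorname{Im}z=\pm b$.

The integrand is analytic and decays uniformly within distance $1/2$ of each line. There its norm has integral at most $CK$ along every horizontal line. The trapezoidal rule with step $h$ therefore has error at most $CK/(e^{\pi/h}-1)$ [24, Theorem 5.1]. For $h\le1$, truncation to $|\operatorname{Re}z|\le L$ adds at most $CKe^{-L/K}$. Thus $\mathcal O(K\ell^2)$ nodes give error $\epsilon/8$.

At each node we solve the shifted system by the preconditioned iteration

$$x\leftarrow(zI+iM)^{-1}(v-iEx),$$

which contracts by the factor $T/b\le1/2$. The coefficients of the quadrature rule have absolute sum $\mathcal O(K)$, so $\mathcal O(\ell)$ inner steps per node suffice. We obtain vectors $w_0$ and $w_1$ within $\epsilon/4$ of $F(H)v$ and $e^{-A}F(H)v$, respectively.

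For real $\lambda$ we have $|1-F(\lambda)|\le(|\lambda|/K)^s$. Hence $\|v-w_0\|\le2K^{-s}$. Propagate the normalized remainder $v-w_0$ by Method R with tolerance $K^{-1/2}/4$, taking $d=Eu$ at every Poisson point and storing no basis. This variant satisfies (3.1), so Lemma 3.1 applies. It takes $48T^2K$ steps on average and approximates $e^{-A}(v-w_0)$ with root mean square error at most $\epsilon/2$. Adding $w_1$ gives the result. □

For example, consider a Fourier discretization of a Schrödinger equation with bounded potential and initial data bounded in the discrete $H^2$ norm. Then $s=1$ and each operation costs $\mathcal O(n\log n)$. The total is $\mathcal O(\epsilon^{-2/3}\ell^3\,n\log n)$, with no smoothness required of the potential.

**7. Summary and outlook.** With a preconditioner at bounded distance from a skew-Hermitian matrix, the number of products needed for the exponential is governed by the spectral weights of the starting vector, through the quantities (1.2). For general starting vectors, deterministic methods cannot avoid a cost proportional to the norm, even with exact shifted solves. Randomization removes this dependence, and for smooth data it gains exactly half an order.

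Three limitations remain. The bounds for an individual problem agree only up to powers of $\log(1/\epsilon)$ and factors depending on $T$, which in the deterministic case also multiply the tolerance. The randomized lower bounds cover shifted systems solved by an inner iteration, but not an exact solver counted at unit cost. Finally, the lower bounds treat $A-M$ as unstructured, so they do not exclude faster methods that exploit, for instance, a diagonal potential.
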